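# Tracking Path Dependent Means: How Fast May an Adaptive Search Move?

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate, with probability one, a conditional mean that moves along an observed, adaptively chosen path in a separable metric space. The mean is uniformly continuous along the path and the noise is conditionally uniformly integrable. Let $\delta_k^*$ be the $k$-th largest distance from a point of the path to its nearest predecessor. One parameter-free estimator tracks the mean whenever $\sum_k\delta_k^*/k<\infty$. No bound $\delta_k^*\le a_k$ with $a_k\downarrow0$ and $\sum_k a_k/k=\infty$ suffices for any estimator, even for Lipschitz functions on the line with independent exponential noise. For nonrandom paths we give a different exact criterion, which already holds if $\delta_k^*\log k\to0$. Applications to Monte Carlo optimization are discussed.

## 1 Introduction

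A Monte Carlo optimization method for
$$F(x)=\int f(x,\theta)\,\mathbf P(x,d\theta)$$
visits points $x^1,x^2,\dots$, each chosen in the light of the samples drawn so far. At $x^k$ it obtains an observation $\zeta^k$ whose conditional mean $z^k$ is $F(x^k)$ or $\nabla F(x^k)$. We ask when some estimator $\hat\zeta^k$ *tracks* this mean,
$$\lim_k\|\hat\zeta^k-z^k\|=0\quad\text{a.s.},\tag{1}$$
although the path need not converge. Write $\eta^k=\zeta^k-z^k$, and let $\Pi_Z$ be the projection on a closed convex set $Z$. Two known results frame the question.

**Theorem 1.1** (Ermoliev and Norkin [6, Theorem 2.2], for nonrandom steps). *Let $1<p\le2$, $0\le\sigma_k\le1$, $\sum_k\sigma_k=\infty$ and*
$$\sum_k\sigma_k^p<\infty,\tag{2}$$
$$\|z^{k+1}-z^k\|=o(\sigma_k)\quad\text{a.s.},\tag{3}$$
$$\sup_k\mathbf E\|\eta^k\|^p<\infty.\tag{4}$$
*Then the recursion $\bar\zeta^{k+1}=\Pi_Z(\bar\zeta^k+\sigma_k(\zeta^k-\bar\zeta^k))$ satisfies $\bar\zeta^k-\Pi_Z(z^k)\to0$ a.s.*

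The statement in [6] also allows path dependent steps. In that case (4) has to be read as a bound on conditional moments (Remark 2.2).

**Theorem 1.2** (see Benaïm [2, Section 4]). *Let the steps be nonrandom, let the noise in $R^n$ be uniformly conditionally sub-Gaussian, and let $\sum_ke^{-c/\sigma_k}<\infty$ for all $c>0$. Then, for each $T$, the sums $\sum_{s=k}^l\sigma_s\eta^s$ with $\sum_{s=k}^l\sigma_s\le T$ tend to zero a.s. as $k\to\infty$, uniformly in $l$.*

For path dependent steps, [2] requires a power of the steps to be summable. For a fixed target, Karandikar, Rao and Vidyasagar [10] weaken the moment assumptions, and Nguyen et al. [14] extend (2) to all $p>1$ for nonincreasing steps. Finite-time bounds for drifting targets are given in [1, 3], and for piecewise constant means with heavy tails in [15]. Kulkarni and Posner [11] analyse regression under arbitrary sampling through nearest neighbour distances. Kulkarni, Posner and Sandilya [12] obtain consistency for arbitrary processes in a totally bounded set, and Delattre and Gaïffas [4] treat regression with martingale errors.

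This paper determines how far (2) can be relaxed when the path depends on the observations. With conditionally uniformly integrable noise and a different estimator, (2) can be replaced by
$$\sum_k\sigma_k^*/k<\infty,\tag{5}$$
where $\sigma^*$ is the nonincreasing rearrangement of $\sigma$. This is the condition that defines the Macaev ideal in operator theory [7]. It holds for every sequence with a summable power, and also for $\sigma_k^*=(\log(k+2))^{-2}$.

Moreover, the condition is needed only for the distances from each point to its nearest predecessor, so returning to explored territory costs nothing (Theorem 2.1). No weaker bound on the rearranged steps suffices for any estimator (Theorem 2.2). In particular, the condition of Theorem 1.2 does not guarantee tracking under feedback, although it does for nonrandom paths (Theorem 2.3).

To our knowledge, both the sufficiency and the optimality of (5) are new. The tools are borrowed: medians of means [9, 13], weighted union bounds with Ville's inequality [8], a data-dependent radius [12], and lower bounds built from independent bumps [16].

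Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2 Laws of Large Numbers along Adaptive Paths

Let $\{\mathcal F_k\}_{k\ge0}$ be a filtration, $(X,d)$ a separable metric space and $H$ a separable Hilbert space. The point $x^k\in X$ is $\mathcal F_{k-1}$-measurable. The observation $\zeta^k\in H$ is integrable and $\mathcal F_k$-measurable, and $z^k=\mathbf E\{\zeta^k|\mathcal F_{k-1}\}$. An *estimator* is a sequence of measurable functions of $(x^s,\zeta^s)_{s\le k}$. Put
$$\psi_k(t)=\mathbf E\{(\|\eta^k\|-t)_+\,|\,\mathcal F_{k-1}\},\qquad t=1,2,\dots$$
We use two conditions, each of which may hold on only part of the probability space:
$$\lim_{t\to\infty}\limsup_k\psi_k(t)=0,\tag{6}$$
$$\lim_{\rho\to0}\lim_{m\to\infty}\sup\{\|z^k-z^l\|:\ k,l\ge m,\ d(x^k,x^l)\le\rho\}=0.\tag{7}$$
Condition (6) holds if $\limsup_k\mathbf E\{\|\eta^k\|^p|\mathcal F_{k-1}\}<\infty$ for some $p>1$. Condition (7) holds if $z^k=F(x^k)$ with $F$ uniformly continuous.

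Define
$$\delta_1=0,\qquad\delta_k=\min_{s<k}d(x^k,x^s),\qquad\delta_k^*=\inf\{u\ge0:\#\{s:\delta_s>u\}<k\}.$$
The estimator is built in three steps.

*Thresholds.* If $\delta_j>0$, the *level* of $j$ is the least integer $i\ge0$ with $\delta_j>2^{-i-1}$. If $j$ is the $m$-th index of level $i$, set
$$\ell_j=\min\{2\log j,\ i+2\log m\}.$$
If $\delta_j=0$, set $\ell_j=2\log j$. Then $\ell_j$ is $\mathcal F_{j-1}$-measurable, and on every path
$$\sum_je^{-\ell_j}\le\sum_jj^{-2}+\sum_{i,m}e^{-i}m^{-2}<5.\tag{8}$$

*Groups.* For integers $j,r\ge1$ let
$$S(j,r)=\{s\ge j:d(x^s,x^j)\le1/r\}.$$
Cut this set, in increasing order, into groups of $r$ indices. Call $(j,r)$ *ready at time $k$* if $k\in S(j,r)$ and at least $\ell_j+r$ groups are complete by time $k$. Let $r_k$ be the largest $r$ occurring in a ready pair, and $j_k$ the least corresponding $j$. If no pair is ready, put $r_k=0$ and $\hat\zeta^k=0$.

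*Median.* Given $u_1,\dots,u_n\in H$, take around each $u_g$ the smallest closed ball containing more than $n/2$ of these points. The *median* is the first $u_g$ whose ball has least radius. Let $\hat\zeta^k$ be the median of the averages of $\zeta^s$ over the groups of $S(j_k,r_k)$ completed by time $k$.

This estimator has no tuning parameters. Unlike the recursion of Theorem 1.1, it stores past data.

**Theorem 2.1.** *Outside a null set, $\hat\zeta^k-z^k\to0$ whenever (6), (7) and at least one of the following hold:*

(a) $\sum_k\delta_k^*/k<\infty$;

(b) $\delta_k\log k\to0$;

(c) *the set $\{x^1,x^2,\dots\}$ is totally bounded.*

The main assertion is (a). Cases (b) and (c) are close in spirit to Theorem 1.2 and to [12], and are included because the same estimator covers them.

**Corollary 2.1.** *Let $\sigma_k\ge0$ be observed and $\mathcal F_{k-1}$-measurable, and take $x^k=\sigma_1+\dots+\sigma_{k-1}$. Outside a null set, conditions (5), (6) and $\|z^{k+1}-z^k\|=O(\sigma_k)$ imply*
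$$\Pi_Z(\hat\zeta^k)-\Pi_Z(z^k)\to0$$
*for every nonempty closed convex $Z\subseteq H$.*

Indeed, here $\delta_{k+1}=\sigma_k$, the drift bound gives (7), and $\Pi_Z$ is nonexpansive. Condition (2) implies $\sigma_k^*=O(k^{-1/p})$, and hence (5). So the corollary weakens the step, drift and noise hypotheses of the path dependent form of Theorem 1.1.

The converse results use the model
$$\zeta^k=F(x^k)+e_k-1,\qquad e_1,e_2,\dots\ \text{independent standard exponential variables},\tag{9}$$
where $F$ is a fixed unknown real function.

**Theorem 2.2.** *Let $1\ge a_1\ge a_2\ge\dots$, $a_k\to0$ and $\sum_ka_k/k=\infty$. There is a feedback rule $x^1=0$, $x^{k+1}=x^k+\sigma_k$, with $\sigma_k>0$ a function of $\zeta^1,\dots,\zeta^{k-1}$, having the following properties.*

(i) *Whatever the observations, $\sum_k\sigma_k=\infty$ and $\sigma_k^*\le a_k$ for all $k$.*

(ii) *For every estimator $\tilde\zeta^k$ there is a 1-Lipschitz function $F$ such that, in model (9), condition (3) holds and*
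$$\limsup_k|\tilde\zeta^k-F(x^k)|=\infty\quad\text{a.s.}$$

**Corollary 2.2.** *Let $1\ge a_k\downarrow0$. An estimator that satisfies (1) for all processes with (6), (7) and $\delta_k^*\le a_k$ a.s. exists if and only if $\sum_ka_k/k<\infty$.*

The next theorem shows that this threshold is caused by feedback. Put
$$N_k(\rho)=\#\{s\le k:d(x^s,x^k)\le\rho\}.$$

**Theorem 2.3.** *Let the path be nonrandom, and consider the condition*
$$\sum_ke^{-cN_k(\rho)}<\infty\quad\text{for all }c,\rho>0.\tag{10}$$

(i) *If (10) holds, some estimator, depending on the path, satisfies $\tilde\zeta^k-z^k\to0$ a.s. on the event where (6) and (7) hold.*

(ii) *If (10) fails, then for every estimator there is a 1-Lipschitz function $F$ with $\limsup_k|\tilde\zeta^k-F(x^k)|>0$ a.s. in model (9).*

(iii) *Condition (10) holds if $\delta_k^*\log k\to0$.*

**Remark 2.1.** Take $a_k=1/(\log k\,\log\log k)$ for large $k$. Every path that the rule of Theorem 2.2 can produce satisfies (10), and its steps satisfy $\sum_ke^{-c/\sigma_k}<\infty$ for all $c>0$. Each such path could be tracked if it were fixed in advance. Under the rule, no estimator tracks all Lipschitz functions.

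**Remark 2.2.** With random steps, the unconditional bound (4) is not enough for Theorem 1.1. Let $A_k\in\mathcal F_0$ be independent events with $\mathbf P(A_k)=1/k$. On $A_k$ take $\sigma_k=k^{-1/p}$ and $\zeta^k=\pm k^{1/p}$, with a fresh fair sign. Off $A_k$ take $\sigma_k=1/k$ and $\zeta^k=0$. Then $z^k=0$, $\mathbf E|\zeta^k|^p=1$, $\sum\sigma_k=\infty$ and $\mathbf E\sum\sigma_k^p<\infty$. But $\sigma_k|\zeta^k|=1$ infinitely often, so for $Z=R$ the recursion does not tend to zero.

Theorem 2.1 does not cover nonrandom steps under (4) alone. In that setting, for monotone steps, (2) cannot be improved by any estimator.

**Proposition 2.1.** *Let $1<p\le2$, and let $\sigma_k\in(0,1]$ be nonrandom and nonincreasing with $\sum_k\sigma_k^p=\infty$. There is a real process satisfying (3) and (4) for which every estimator based on the observations has $\limsup_k|\tilde\zeta^k-z^k|\ge1/2$ a.s.*

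## 3 Applications

**Example 3.1 Concurrent estimation of values.** Let $\zeta^k=f(x^k,\theta^k)$, where $\theta^k$ has conditional law $\mathbf P(x^k,\cdot)$. Suppose that $F$ is uniformly continuous and that the variables $f(x,\cdot)-F(x)$ are uniformly integrable under the laws $\mathbf P(x,\cdot)$. On a bounded set $X\subset R^n$, Theorem 2.1 gives $\hat\zeta^k-F(x^k)\to0$ a.s. for every optimization method. No separation of time scales is needed. Here (a) is automatic: the points with $\delta_k>u$ are $u$-separated, so $\delta_k^*=O(k^{-1/n})$.

**Example 3.2 Gradients along an unbounded path.** Let $\zeta^k$ be stochastic gradients satisfying (6), and let $\nabla F$ be uniformly continuous on a separable Hilbert space. Suppose $\|x^{k+1}-x^k\|\le\rho_k$, where the $\rho_k$ may be raised or lowered in response to the data. Then $\hat\zeta^k-\nabla F(x^k)\to0$ a.s. on the event $\sum_k\rho_k^*/k<\infty$. Neither convergence nor boundedness of the path is assumed.

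**Example 3.3 Branching search.** Population and branching methods create $x^k$ by moving a distance at most $\rho_k$ from *any* earlier point, typically one whose sample looked good. Consecutive points may be far apart, so a drift condition such as (3) is unavailable. Nevertheless $\delta_k\le\rho_k$. Under (6) and (7), the condition $\sum_k\rho_k^*/k<\infty$ therefore guarantees tracking despite the selection bias.

## 4 Proofs

We use two standard facts [5, Chapter 4].

- *Ville's inequality.* A nonnegative supermartingale starting at 1 ever reaches $\lambda$ with probability at most $1/\lambda$.
- *Lévy's lemma.* If $G_n\in\mathcal H_n$ for a filtration $\{\mathcal H_n\}$, then a.s. on $\{\sum_n\mathbf P(G_n|\mathcal H_{n-1})=\infty\}$ infinitely many $G_n$ occur.

The median has the following property:

(M) If more than half of the points lie within $\rho$ of $z$, the median lies within $3\rho$ of $z$.

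Indeed, the ball of any such point has radius at most $2\rho$. So does the ball of the median, and that ball contains one of these points.

**Lemma 4.1.** *Let $\varepsilon>0$, and let $j,t,r\ge1$ be integers with $r\ge(t/\varepsilon)^2$. Let $S\subseteq\{j,j+1,\dots\}$ be a random set with $\{s\in S\}\in\mathcal F_{s-1}$, cut into consecutive groups of $r$ indices. Put $\tilde\eta^s=\eta^s\mathbf 1\{\psi_s(t)\le\varepsilon\}$. Call a group bad if it is complete and the average of $\tilde\eta^s$ over it has norm greater than $1000\varepsilon$. Let $B_n$ be the number of bad groups among the first $n$. Then, for every $\mathcal F_{j-1}$-measurable $L\ge0$,*
$$\mathbf P\{B_n\ge n/3\text{ for some }n\ge L\,|\,\mathcal F_{j-1}\}\le e^{-L}.$$

*Proof.* Let $T$ be the projection on the ball of radius $t$ about the origin, and put
$$\xi^s=T\tilde\eta^s-\mathbf E\{T\tilde\eta^s|\mathcal F_{s-1}\},\qquad\chi^s=\tilde\eta^s-\xi^s.$$
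Since $\tilde\eta^s$ has conditional mean zero and $\|\tilde\eta^s-T\tilde\eta^s\|=(\|\tilde\eta^s\|-t)_+$, we have
$$\mathbf E\{\|\xi^s\|^2|\mathcal F_{s-1}\}\le t^2,\qquad\mathbf E\{\|\chi^s\|\,|\mathcal F_{s-1}\}\le2\varepsilon.$$

Let $\tau_0=j-1$, and let $\tau_g\le\infty$ be the stopping time at which group $g$ is completed. Let $I_s$ indicate that $s$ belongs to group $g$, so that $\sum_sI_s\le r$. For $A\in\mathcal F_{\tau_{g-1}}$ the variable $\mathbf 1_AI_s$ is $\mathcal F_{s-1}$-measurable. Orthogonality of martingale differences and Fatou's lemma give
$$\mathbf E\,\mathbf 1_A\Big\|\sum_sI_s\xi^s\Big\|^2\le rt^2\,\mathbf P(A).$$
Consequently
$$\mathbf E\Big\{\Big\|\sum_sI_s\tilde\eta^s\Big\|\ \Big|\ \mathcal F_{\tau_{g-1}}\Big\}\le t\sqrt r+2r\varepsilon\le3r\varepsilon.$$

Thus group $g$ is bad with conditional probability at most $0.003$. Since $1+0.003e^6<e$, the sequence $\exp(6B_n-n)$ is a supermartingale for $\{\mathcal F_{\tau_n}\}$. It is at least $e^L$ when $B_n\ge n/3$ and $n\ge L$. Ville's inequality, conditionally on $\mathcal F_{j-1}$, completes the proof. □

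**Proof of Theorem 2.1.**

*Step 1: tracking holds when $r_k\to\infty$.* Fix an integer $t$ and a rational $\varepsilon>0$. For $r\ge(t/\varepsilon)^2$, call $(j,r)$ *exceptional* if the event of Lemma 4.1 occurs with $S=S(j,r)$ and $L=\ell_j+r$. By (8), the expected number of exceptional pairs is at most $5\sum_re^{-r}$. Hence, outside one null set, there are finitely many exceptional pairs for every $(t,\varepsilon)$.

Fix an outcome outside this set at which (6) and (7) hold and $r_k\to\infty$. Given a rational $\varepsilon>0$, choose $t,m,\rho$ so that

- $\psi_s(t)\le\varepsilon$ for all $s\ge m$;
- $\|z^s-z^k\|\le\varepsilon$ whenever $s,k\ge m$ and $d(x^s,x^k)\le\rho$.

For large $k$ we have $r_k\ge\max\{(t/\varepsilon)^2,2/\rho,6m\}$, and $(j_k,r_k)$ is not exceptional. Let $n\ge\ell_{j_k}+r_k$ be the number of its completed groups. Fewer than $n/3$ of them are bad, and fewer than $m\le n/6$ contain an index below $m$. All the points $x^s$ involved lie within $2/r_k\le\rho$ of $x^k$.

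Therefore more than $n/2$ of the group averages of $\zeta^s$ lie within $1001\varepsilon$ of $z^k$. By (M), $\|\hat\zeta^k-z^k\|\le3003\varepsilon$. As $\varepsilon$ is arbitrary, $\hat\zeta^k-z^k\to0$.

*Step 2: each of (a), (b), (c) implies $r_k\to\infty$.* This step is deterministic. Fix $r$. We show that at every large time some pair $(j,r)$ is ready.

For fixed $j$, either $S(j,r)$ is finite or $(j,r)$ is ready at all its large elements. So, for each fixed $m$, the claim holds for all large $k$ in
$$U_m=S(1,r)\cup\dots\cup S(m,r).$$
Under (c), some $U_m$ contains all large $k$, and we are done.

Assume (a) or (b), so that $\delta_k\to0$. Suppose that $k>m$, that $k\notin U_m$, and that no pair $(j,r)$ is ready at time $k$. We show that this is impossible once $m$ is large.

Put $k_0=k$, and let $k_{u+1}<k_u$ be the index of a nearest predecessor of $x^{k_u}$. Stop at the first $v$ with
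$$\delta_{k_0}+\dots+\delta_{k_v}>\frac1{2r}.$$
Every index $k_u$ reached in this way satisfies $d(x^k,x^{k_u})\le1/(2r)$. Hence $k_u>m$, because $k\notin U_m$. In particular the chain never reaches the index 1, so $v$ exists.

The points indexed by $\Gamma=\{k_0,\dots,k_v\}$ form a set of diameter at most $1/(2r)$. For $j\in\Gamma$, the set $S(j,r)$ therefore contains $\Gamma\cap[j,k]$, including $k$ itself. Since $(j,r)$ is not ready,
$$\#(\Gamma\cap[j,k])<r(\ell_j+r+1)\qquad\text{for every }j\in\Gamma.\tag{11}$$

Under (b), use (11) with $j=k_v>m$:
$$\frac1{2r}<\sum_{s\in\Gamma}\delta_s\le r(2\log j+r+1)\sup_{s\ge j}\delta_s.$$
The right side tends to zero as $j\to\infty$, which is a contradiction for large $m$.

Under (a), let $M_i<\infty$ be the total number of indices of level $i$. Then $\delta_l^*>2^{-i-1}$ for $l\le M_i$, so
$$\sum_i2^{-i}\log(1+M_i)\le\sum_i2^{-i}\sum_{l\le M_i}\frac1l\le\sum_l\frac1l\sum_{i:\,2^{-i}<2\delta_l^*}2^{-i}\le4\sum_l\frac{\delta_l^*}l<\infty.\tag{12}$$
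Since $\delta_s\to0$, all indices $s>m$ with $\delta_s>0$ have level at least $i(m)$, where $i(m)\to\infty$. Take $m$ large enough that $i(m)\ge1$; then such an index of level $i$ has $\delta_s\le2^{-i}$.

For each level $i$ present in $\Gamma$, apply (11) to the earliest $j\in\Gamma$ of that level. For this index $\ell_j\le i+2\log(1+M_i)$, and $\Gamma\cap[j,k]$ contains all the indices of level $i$ in $\Gamma$. Summing over levels gives
$$\frac1{2r}<\sum_{s\in\Gamma}\delta_s\le r\sum_{i\ge i(m)}2^{-i}\big(i+2\log(1+M_i)+r+1\big).$$
By (12), the right side is the tail of a convergent series. This is again a contradiction for large $m$. □

The lower bounds in model (9) rest on the lack of memory of the exponential law.

**Lemma 4.2.** *Let $h_1,\dots,h_R\ge0$, $\Lambda=\sum_ih_i$ and $\pi=1/(1+e^\Lambda)$. Let $Y_i=\beta h_i+e_i$, where $\beta$ is Bernoulli with parameter $\pi$ and independent of the independent standard exponential variables $e_i$. Put $E=\{Y_i\ge h_i\text{ for all }i\}$. Then $\mathbf P(E)=2\pi$, and $\mathbf P(\beta=1|Y)=1/2$ on $E$. For every set $I$ of indices,*
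$$\mathbf P\{Y_i\ge h_i\text{ for all }i\in I\}\le2\pi\exp\Big(\sum_{i\notin I}h_i\Big).$$

*Proof.* On $E$, the density of $Y$ given $\beta=1$ is $e^\Lambda$ times its density given $\beta=0$, while $1-\pi=\pi e^\Lambda$. This gives the conditional probability $1/2$. The last probability in the statement equals
$$\pi+(1-\pi)\exp\Big(-\sum_{i\in I}h_i\Big)=\pi+\pi\exp\Big(\sum_{i\notin I}h_i\Big),$$
which gives the other two assertions. □

**Proof of Theorem 2.2.** The rule crosses a sequence of intervals, each of which may carry a bump. It accelerates for as long as the data are compatible with a bump.

*The intervals.* Put $K_0=0$. For stage $n=1,2,\dots$ define
$$q=\lceil32e^{2n}\rceil,\qquad s_j=a_{K_{n-1}+4q^j}\quad(j\ge1).$$
The sum of $a_k/k$ over $K_{n-1}+4q^j\le k<K_{n-1}+4q^{j+1}$ is at most $qs_j$, so $\sum_js_j=\infty$. Choose $R$ with $w=s_1+\dots+s_R\ge n^2$, and put $K_n=K_{n-1}+4q^R$. Define
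$$\phi(u)=\min\Big\{n,\frac un,\frac{2w-u}n\Big\}\quad(0\le u\le2w),\qquad h_j=\phi(s_R+\dots+s_j)\quad(1\le j\le R).$$
Then $0\le h_j\le n$ and $h_1=n$. Let $\pi$ be as in Lemma 4.2, and let $A=\lceil1/(2\pi)\rceil$, so that $1\le2\pi A\le2$.

Stage $n$ consists of $A$ adjacent intervals of length $2w$. The stages follow one another along $[0,\infty)$. All these objects are nonrandom.

*The rule.* From the left end of an interval, make *test moves* of types $R,R-1,\dots,1$, in this order. The move of type $j$ has length $s_j$. Let $Y_j$ be one plus the observation taken after it. The move of type $j$ is made provided that

- the preceding test moves in this interval were made;
- $Y_i\ge h_i$ for all $i\ge j+2$;
- fewer than $q^j$ moves of type $j$ have been made in this stage.

When one of these conditions fails, or after the move of type 1, go to the right end of the interval by *transport moves*. The $l$-th transport move of the whole run has length $a_{2l}$, shortened if necessary to land on the endpoint. Each interval is crossed in finitely many moves, because $\sum_la_{2l}=\infty$. The decision on type $j$ ignores $Y_{j+1}$, so $\sigma_k$ depends only on $\zeta^1,\dots,\zeta^{k-1}$.

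*Proof of (i).* Assign to the moves of type $j$ in stage $n$ distinct odd integers in
$$(K_{n-1}+2q^j,\ K_{n-1}+4q^j].$$
This range contains $q^j$ odd integers, and different ranges are disjoint. Assign $2l$ to the $l$-th transport move. We obtain an injection $\iota$ with $\sigma_k\le a_{\iota(k)}$, so $\sigma_k^*\le a_k$. Also $x^k\to\infty$. This proves (i).

*Proof of (ii).* Give the intervals independent Bernoulli marks $\beta$, with the parameter $\pi$ of their stage. On each interval let $F$ be $\beta$ times the translate of $\phi$, and let $F=0$ on the negative half-line. Then $F$ is 1-Lipschitz, and its slope in stage $n$ is at most $1/n$. So (3) holds for all values of the marks.

Draw in advance a separate exponential variable for each possible test move. This does not change the law of the run, and it defines $Y_1,\dots,Y_R$ for every interval, whether or not they are observed.

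Fix a stage $n$. With probability at least $1-(1-2\pi)^A\ge1-e^{-1}$, some interval satisfies the event $E$ of Lemma 4.2. By the same lemma, the expected number of intervals with $Y_i\ge h_i$ for all $i\ge j+2$ is at most
$$2\pi Ae^{n(j+1)}\le2e^{2nj}.$$
By Markov's inequality, the probability that this number exceeds $q^j$ for some $j$ is at most $\sum_j2\cdot32^{-j}=2/31$. If it does not, the third condition of the rule never stops a test.

Call a test *complete* if all its $R$ moves are made and $E$ holds. We have shown that, conditionally on the earlier stages, stage $n$ contains a complete test with probability at least $1-e^{-1}-2/31>1/2$.

Now condition on the observations and marks preceding a given interval. They determine whether an earlier test of the stage was complete, and whether the third condition permits all $R$ moves. They are independent of the mark and the test variables of this interval.

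By Lemma 4.2, at the last observation of the first complete test the mark is equally likely to be 0 or 1, given all observations up to then and the earlier marks. At that time $F(x^k)=n\beta$. Hence any estimator errs there by at least $n/2$ with conditional probability at least $1/2$.

So, given the earlier stages, stage $n$ contains an error of at least $n/2$ with probability at least $1/4$. By Lévy's lemma this happens for infinitely many $n$ a.s. By Fubini's theorem, the same holds a.s. for almost every fixed choice of the marks. This proves (ii). □

Corollary 2.2 follows from Theorems 2.1 and 2.2, since the rule has $\delta_{k+1}=\sigma_k$, and model (9) with Lipschitz $F$ satisfies (6) and (7).

**Proof of Theorem 2.3.**

(i) Put $n(k,r)=\lfloor N_k(1/r)/r\rfloor$. By (10), $\sum_ke^{-n(k,r)}<\infty$ for each $r$. Choose a strictly increasing sequence $k(r)$ with
$$\sum_{k\ge k(r)}e^{-n(k,r)}\le2^{-r},$$
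and, for $k\ge k(1)$, let $r_k=\max\{r:k(r)\le k\}$. Then $r_k\to\infty$ and $\sum_ke^{-n(k,r_k)}<\infty$. In particular $n(k,r_k)\to\infty$.

Use the median of the group averages over the nonrandom set $\{s\le k:d(x^s,x^k)\le1/r_k\}$, with groups of size $r_k$. Apply Lemma 4.1 with $j=1$ and $L=n(k,r_k)$. For each $(t,\varepsilon)$, almost surely fewer than a third of these groups are bad for all large $k$. The rest is as in Step 1 of the proof of Theorem 2.1.

(ii) Let the series (10) diverge for some $c,\rho$. Going through the indices in order, put $j$ into a set $J$ if $x^j$ is at distance more than $\rho/2$ from all previously selected points. Attach each $k$ to some $j\in J$ with $j\le k$ and $d(x^k,x^j)\le\rho/2$. The $u$-th index $k$ attached to $j$ satisfies
$$N_k(\rho)\ge N_j(\rho/2)+u-1.$$
Summing geometric series gives $\sum_{j\in J}e^{-cN_j(\rho/2)}=\infty$.

Put $h=\min\{c,\rho/4\}$ and $\phi_j(x)=(h-d(x,x^j))_+$. The sets $\{\phi_j>0\}$, $j\in J$, are disjoint. Let
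$$\Lambda_j=\sum_{s\le j}\phi_j(x^s)\le cN_j(\rho/2).$$
Take independent Bernoulli marks $\beta_j$ with parameters $1/(1+e^{\Lambda_j})$. The function $F=\sup_{j\in J}\beta_j\phi_j$ is 1-Lipschitz.

Let $E_j$ be the event that $\zeta^s+1\ge\phi_j(x^s)$ for all $s\le j$ with $\phi_j(x^s)>0$. These events are independent, and $\mathbf P(E_j)\ge e^{-\Lambda_j}$ by Lemma 4.2. Hence infinitely many of them occur a.s.

On $E_j$, the mark $\beta_j$ is equally likely to be 0 or 1, given $\zeta^1,\dots,\zeta^j$ and the earlier marks. Since $F(x^j)=h\beta_j$, an error of at least $h/2$ at time $j$ has conditional probability at least $1/2$. Lévy's lemma and Fubini's theorem give (ii).

(iii) Let $M(u)=\#\{j:\delta_j>u\}$. The hypothesis gives $u\log(1+M(u))\to0$ as $u\to0$.

Suppose $N_k(\rho)\le n$. Follow nearest predecessors from $k$ to the first index $j$ with $j=1$ or $\delta_j>\rho/(2n)$. This takes fewer than $n$ moves, since otherwise $N_k(\rho)>n$. Hence $d(x^k,x^j)\le\rho/2$.

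For a given $j$ there are at most $n$ such indices $k$, since the last of $n+1$ of them would have $N_k(\rho)>n$. Therefore
$$\#\{k:N_k(\rho)\le n\}\le n\big(1+M(\rho/(2n))\big)=e^{o(n)},$$
and (10) follows. □

**Proof of Proposition 2.1.** Choose $1\ge\lambda_k\downarrow0$ so that $\tau_k=\lambda_k\sigma_k$ still has $\sum_k\tau_k^p=\infty$. Cut the time axis into blocks on which the sum $T_j$ of the $\tau_k$ lies in $[3,4)$. Let $n_j\ge3$ be the length of block $j$.

By monotonicity, every $\tau_k$ in block $j+1$ is at most $4/n_j$. So the sum of $\tau_k^p$ over that block is at most $4^pn_j^{1-p}$, and therefore $\sum_jn_j^{1-p}=\infty$.

For $k$ in block $j$, let $t_k$ be the sum of $\tau_s$ over the earlier indices of the block, and put $h_k=\min\{1,t_k,T_j-t_k\}$. Then $h_k=0$ at the start of each block, $|h_{k+1}-h_k|\le\tau_k$, and $h_{k_j}=1$ for some $k_j$ in block $j$. Let $m_j$ count the indices $k\le k_j$ of the block with $h_k>0$.

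Give the blocks independent $\mathcal F_0$-measurable types:

- With probability $q_j=n_j^{1-p}/2$, put $\zeta^k=h_k\kappa_k$. The $\kappa_k$ are fresh independent variables, equal to $1-n_j$ with probability $1/n_j$ and to 1 otherwise. Here $z^k=0$.
- With probability $q_j'=q_j(1-1/n_j)^{m_j}\ge q_j/4$, put $\zeta^k=z^k=h_k$.
- Otherwise put $\zeta^k=z^k=0$.

Then (3) holds, and $\mathbf E|\eta^k|^p\le q_j(1+n_j^{p-1})\le1$.

Consider the event that $\zeta^k=h_k$ for all $k\le k_j$ in block $j$. These events are independent and have probabilities $2q_j'$, so infinitely many occur. On each of them the first two types are equally likely, given the observations up to $k_j$ and the earlier types. Thus $z^{k_j}$ is equally likely to be 0 or 1, and Lévy's lemma completes the proof. □
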